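# Capacity of Steganographic Channels with an Unknown Steganalyzer

Claude

*Autonomous unpublished manuscript*

*Abstract*—The general formula of Harmsen and Pearlman for steganographic capacity assumes that the encoder knows the steganalyzer. Here the encoder knows only a family of steganalyzers, from which the adversary chooses after seeing the code. We give the exact $(\epsilon,\delta)$-secure capacity for arbitrary channels, arbitrary families and every secret-key rate $K$. For finite input alphabets, the same formula gives the capacity against the worst subfamily with about $\exp(e^{nD})$ members, for every $D$. The Harmsen–Pearlman expression $C_{\rm HP}$ remains exact whenever $D\le C_{\rm HP}+K$. For finite input alphabets and under their strong converse condition, the worst subfamily beyond this point is as harmful as the entire family.

For discrete memoryless channels with an i.i.d. cover and $\epsilon+\delta<1$, we also find the single-letter capacity against Boolean circuits of size $e^{nD}$ with a subexponentially vanishing false-alarm bound, for all $D>0$ and $K\ge0$. No computational assumption is used.

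*Index Terms*—Steganographic capacity, stego-channel, steganalysis, information spectrum, resolvability, circuit complexity

## I. Introduction

### A. Background

Harmsen and Pearlman [1] treat steganography as communication past a detector. A codeword is distorted by encoder noise, inspected by a steganalyzer, and attacked before it reaches the decoder. Their main theorem gives the best rate at error probability $\epsilon$ and detection probability $\delta$, for arbitrary channels and any one steganalyzer. As they point out, the encoder must know that steganalyzer.

An adversary has no reason to commit first. We let it choose its steganalyzer from a family after reading the encoder and decoder, and we ask how large the family can be before capacity is lost. Theorem 2.1 gives a formula for every family and contains the theorem of [1] as the one-member case. Its consequences, listed in Table I, locate a threshold at capacity plus key rate.

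**TABLE I. Secure Capacity Formulas**

| Adversary | Assumptions | Capacity | Result |
|---|---|---|---|
| Any family | None | $\Phi$, see (3)–(5) | Thm. 2.1(a) |
| Worst subfamily of complexity $\le D$ | Finite input alphabet | $\Phi$ | Thm. 2.1(b) |
| Any family of finite complexity $D$ | $D\le C_{\rm HP}+K$ | $C_{\rm HP}$ | Thm. 2.2 |
| Circuits of size $e^{nD}$ with small false alarm | Discrete memoryless, i.i.d. cover, $\epsilon+\delta<1$ | $C_S$ if $D\le C_S+K$, otherwise $\Gamma(K)$; see (13)–(14) | Thm. 3.1 |

### B. Previous Work

The formula of [1] extends that of Verdú and Han [2] to one known detector. At the other extreme, security against all detectors is obtained by matching the cover distribution [3], [4]. Resolvability [5]–[7] is the usual tool for this, both in stealth and covert communication [8], [9] and in recent work on watermarking with a limited key [10]. Liu and Li [11] give one-shot achievability bounds when the attack channel, rather than the detector, is unknown. Cryptographic constructions [12], [13] resist polynomial-time detectors under hardness assumptions. To our knowledge, the exact capacity as a function of the size of the detector family, or of circuit size, has not been determined before.

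Several ingredients are borrowed. That a random sample fools a large family of tests underlies Ahlswede's elimination technique [14] and the sparse pseudorandom distributions of Goldreich and Krawczyk [15]. Guruswami and Smith [16] use codes that are pseudorandom to bounded circuits. Our code combines such sampling with resolvability and indirect decoding [17]. Our use of the minimax theorem follows the pattern of the hard-core lemma [18]. The steganalyzer of Section III draws on next-symbol prediction [19] and on the maximum mutual information rule [20].

The principal new steps are the two converses. The first approximates an arbitrary decoder by a short list and turns the list into detectors. The second builds a small circuit against an arbitrary stochastic code.

### C. Groundwork

*1) Channels:* Logarithms are natural, and alphabets are standard Borel. The encoder-noise channel $W^n$ maps $\mathcal X^n$ to $\mathcal Y^n$, and the attack channel $A^n$ maps $\mathcal Y^n$ to $\mathcal Z^n$. We put $Q^n=A^n\circ W^n$. These channels are known, and no relation between blocklengths is assumed.

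*2) Steganalyzer Families:* A *steganalyzer* is a measurable map $g:\mathcal Y^n\to\{0,1\}$, where $1$ is an alarm. Write $w_g(\mathbf x)=W^n(\{g=1\}|\mathbf x)$. A *family* $\mathbf G=\{\mathcal G_n\}$ is a sequence of nonempty sets of steganalyzers. Its *complexity* is

$$D(\mathbf G)=\limsup_{n\to\infty}\frac1n\log\big(1+\log|\mathcal G_n|\big)\in[0,\infty].$$

Thus steganalyzers described by $e^{nD}$ bits form a family of complexity at most $D$. For finite $\mathcal Y$, Sauer's lemma gives the same bound for families of VC dimension $e^{nD}$.

*3) Encoder and Decoder:* A message $m\in\{1,\dots,M_n\}$ and a key $k\in\{1,\dots,L_n\}$ are independent and uniform. The encoder draws $X^n$ from a law $f(\cdot|m,k)$, and the decoder outputs $\phi(Z^n,k)$. The probabilities of error and detection are

$$\epsilon_n=\Pr\{\phi(Z^n,k)\ne m\},\qquad \delta_n=\sup_{g\in\mathcal G_n}\Pr\{g(Y^n)=1\}.$$

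The supremum lets $g$ depend on the code, but not on the value of the key.

### D. Steganographic Capacity

Fix $\epsilon,\delta\in[0,1)$ and $K\in[0,\infty)$. A rate $R\ge0$ is *achievable at key rate $K$* against $\mathbf G$ if some sequence of codes has

$$\limsup\epsilon_n\le\epsilon,\quad\limsup\delta_n\le\delta,\quad\liminf\tfrac1n\log M_n\ge R,\quad\limsup\tfrac1n\log L_n\le K.$$

The *secure capacity* $C(K|\mathbf G)$ is the supremum of these rates. The value $K=0$ permits $o(n)$ key bits. Theorem 2.2 gives a condition under which no key is needed at all.

## II. Secure Capacity Formula

### A. Information-Spectrum Methods

The information density $i(u;z)$ is the logarithm of the density of $P_{UZ}$ with respect to $P_U\times P_Z$. It is set to $+\infty$ on a product-null set carrying the singular part. The quantities $\overline I$ and $\underline I$ are the limit superior and limit inferior in probability of $\frac1n i$.

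*Lemma 2.1 (Change of Measure):* If $U\to V\to Z$ is a Markov chain, then for all measurable $E$ and real $t$,

$$\Pr\{(U,Z)\in E,\ i(V;Z)\le t\}\le e^t(P_U\times P_Z)(E).$$

Moreover, $\Pr\{i(V;Z)\le t\}\le e^t$ and $(P_U\times P_Z)\{i(u;z)>t\}\le e^{-t}$.

*Proof:* On $\{i\le t\}$ we have $P_{VZ}\le e^tP_V\times P_Z$. Applying the kernel $P_{U|V}$ gives the first claim, and taking $E$ to be everything gives the second. The third is Markov's inequality. ∎

For a code, put $U=(m,k)$. Any decoder $\psi$ is correct with probability $1/M_n$ under $P_U\times P_{Z^n}$. Hence, for $V=U$ and for $V=X^n$,

$$\Pr\{\psi(Z^n,k)=m,\ i(V;Z^n)\le\log M_n-\sqrt n\}\le e^{-\sqrt n}.\tag{1}$$

*Lemma 2.2 (Sampling):*

(i) If $U_1,\dots,U_N$ are i.i.d. copies of $U$, then for every $t$,

$$E\Big\|\frac1N\sum_jP_{Y|U=U_j}-P_Y\Big\|_{\rm TV}\le\Pr\{i(U;Y)>t\}+\tfrac12\sqrt{e^t/N}.$$

(ii) If $\xi_1,\dots,\xi_N$ are independent and $\mathcal H$ is a finite set of $[0,1]$-valued functions, then

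$$E\max_{w\in\mathcal H}\Big(\frac1N\sum_j\big[w(\xi_j)-Ew(\xi_j)\big]\Big)^+\le\sqrt{\frac{\log(1+|\mathcal H|)}{2N}}.$$

(iii) If $S\in[0,1]$, $T\ge0$ and $ET\le\rho$ with $0<\rho<1$, then some outcome has $T\le\sqrt\rho$ and $S\le ES+\sqrt\rho$.

*Proof:* Part (i) is the soft-covering lemma [6], [7]. Part (ii) is Hoeffding's lemma combined with the sub-Gaussian maximal inequality [21, Ch. 2]. For (iii), the event $\{T\le\sqrt\rho\}$ has probability at least $1-\sqrt\rho$. The conditional mean of $S$ on this event is therefore at most $ES+\sqrt\rho$. ∎

*Lemma 2.3 (Normalization):* The set of achievable pairs $(R,K)$ is closed. Each such pair is achieved by codes with $\frac1n\log M_n\to R$.

*Proof:* Let achievable pairs $(R_j,K_j)$ converge. Choose increasing $n_j$ beyond which the $j$th code sequence meets its four requirements within $1/j$. Using that sequence for $n_j\le n<n_{j+1}$ achieves the limit.

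For the second claim, put $M'=\max\{1,\lfloor\min\{M_n,e^{nR}\}/n\rfloor\}$. Form $M'$ groups of $\lfloor M_n/M'\rfloor$ messages, which omits a fraction at most $1/n$. Treat the groups as new messages, each sent through a uniformly chosen member. Error and detection probabilities grow by a factor at most $n/(n-1)$. ∎

### B. Secure Sequences

The *secure input set* of a family is

$$\mathcal S_\delta(\mathbf G)=\Big\{\mathbf X=\{X^n\}:\ \limsup_{n}\sup_{g\in\mathcal G_n}Ew_g(X^n)\le\delta\Big\}.$$

We always assume it is nonempty, since otherwise no code is secure. With $J(R|\mathbf X)=\limsup_n\Pr\{\frac1ni(X^n;Z^n)\le R\}$, define

$$C_{\rm HP}(\mathbf G)=\sup_{\mathbf X\in\mathcal S_\delta(\mathbf G)}\sup\{R:J(R|\mathbf X)\le\epsilon\}.\tag{2}$$

For a single steganalyzer, this is the expression of [1, Thm. 2.1].

Our formula adds an auxiliary layer. For $D\in[0,\infty]$, call $R\ge0$ *$(D,K)$-feasible for $\mathbf G$* if there are Markov chains $U_n\to X^n\to Y^n\to Z^n$, with the given channels, such that

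$$\mathbf X\in\mathcal S_\delta(\mathbf G),\tag{3}$$

$$\overline I(\mathbf U;\mathbf Y)\le R+K,\tag{4}$$

and, for every $\gamma>0$,

$$\limsup_n\Pr\Big\{\tfrac1ni(U_n;Z^n)\le R-\gamma,\ \ \tfrac1ni(X^n;Z^n)\le\max\{R,D-K\}-\gamma\Big\}\le\epsilon.\tag{5}$$

When $D=\infty$, the second inequality inside (5) is omitted. Let $\Phi(D,K|\mathbf G)$ be the supremum of the feasible rates.

Condition (5) reflects two ways to decode. The receiver may recover a codeword from a layer that no steganalyzer can detect, or from a layer too large for the family to recognize. An error requires both to fail.

### C. $(\epsilon,\delta)$-Secure Capacity

*Theorem 2.1 (Unknown Steganalyzer):*

(a) For arbitrary channels, every family $\mathbf G$ and every $D\in[D(\mathbf G),\infty]$,

$$C(K|\mathbf G)=\Phi(D,K|\mathbf G).$$

(b) If $\mathcal X$ is finite, then for every family $\mathbf F$ and every $D\in[0,\infty]$,

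$$\min_{\mathbf G\subseteq\mathbf F,\ D(\mathbf G)\le D}C(K|\mathbf G)=\Phi(D,K|\mathbf F).$$

One subfamily attains the minimum for all $K$, $\epsilon$ and $\delta$.

Part (b) uses two lemmas, in both of which $\mathcal X$ is finite. The first shows that a few steganalyzers can stand in for all of $\mathcal F_n$ on a convex set of inputs.

*Lemma 2.4 (Guards):* Let $\Pi$ be a nonempty convex set of laws on $\mathcal X^n$. There are $P^*\in\Pi$ and a set $\mathcal H\subseteq\mathcal F_n$ of at most $|\mathcal X|^n+1$ *guards* such that

$$\sup_{g\in\mathcal F_n}E_{P^*}w_g\le\max_{g\in\mathcal H}E_Pw_g+\frac1n\qquad\text{for all }P\in\Pi.$$

*Proof:* Let $\mathcal W$ be the convex hull of $\{w_g:g\in\mathcal F_n\}$. Both $\Pi$ and $\mathcal W$ are bounded convex subsets of $\mathbb R^{\mathcal X^n}$. The minimax theorem, applied to their closures, gives

$$\inf_{P\in\Pi}\sup_{w\in\mathcal W}E_Pw=\sup_{w\in\mathcal W}\inf_{P\in\Pi}E_Pw.$$

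Choose $P^*$ and $w^*$ within $1/(2n)$ of optimal. By Carathéodory's theorem, $w^*$ is a convex combination of at most $|\mathcal X|^n+1$ vectors $w_g$. Take these $g$ as guards. ∎

The second lemma gives any decoder a substitute with a short description. Write $Q^n(\mathbf z|\mathbf x)$ for the density with respect to $\sum_{\mathbf x}Q^n(\cdot|\mathbf x)$. For a list $\ell=((m_j,k_j,\mathbf x_j))_{j\le N}$, let $\phi_\ell(\mathbf z,k)$ be the smallest $m$ that maximizes

$$\hat p(m,k,\mathbf z)=\frac1N\sum_{j:\,(m_j,k_j)=(m,k)}Q^n(\mathbf z|\mathbf x_j).$$

*Lemma 2.5 (Decoder Compression):* For every code, every $N\ge1$ and every real $t$, some list of length $N$ satisfies, under the original encoder,

$$\Pr\{\phi_\ell(Z^n,k)\ne m,\ i(X^n;Z^n)\le t\}\le\epsilon_n+\sqrt{L_ne^t/N}.$$

The proof is in Appendix A.

*Proof of Theorem 2.1:*

**Achievability:** Let $D\ge D(\mathbf G)$. Rate zero is achieved by sending a secure input. Let $R>0$ be feasible, and take $0<\gamma<R/2$. Suppose first that $D<\infty$, and put

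$$R_2=\max\{R,D-K\},\quad M=\lceil e^{n(R-2\gamma)}\rceil,\quad L=\lceil e^{n(K+4\gamma)}\rceil,\quad N=\lceil e^{n(R_2-R)}\rceil.$$

Draw independent copies $U_{mk}$ of $U_n$. Given these, draw $X_{mkj}$, $j\le N$, independently from $P_{X^n|U_n=U_{mk}}$. The encoder sends $X_{mkj}$ with $j$ uniform. The decoder looks for a unique $m$ such that

$$i(U_{mk};\mathbf z)>n(R-\gamma)\quad\text{or}\quad i(X_{mkj};\mathbf z)>n(R_2-\gamma)\text{ for some }j.$$

Codewords of incorrect messages are independent of the received signal. By Lemma 2.1, the expected error is at most the probability in (5) plus

$$(M-1)\big(e^{-n(R-\gamma)}+Ne^{-n(R_2-\gamma)}\big)\le3e^{-n\gamma}.$$

Let $\bar P=\frac1{ML}\sum_{m,k}P_{Y^n|U_n=U_{mk}}$. The detection probability of the drawn code obeys

$$\delta_n\le\sup_{g\in\mathcal G_n}Ew_g(X^n)+\Delta_1+\Delta_2,\tag{6}$$

where

$$\Delta_1=\|\bar P-P_{Y^n}\|_{\rm TV},\qquad\Delta_2=\max_{g\in\mathcal G_n}\Big(\frac1{MLN}\sum_{m,k,j}w_g(X_{mkj})-\bar P\{g=1\}\Big)^+.$$

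Since $ML\ge e^{n(R+K+2\gamma)}$, condition (4) and Lemma 2.2(i) with $t=n(R+K+\gamma)$ give $E\Delta_1\to0$. Also $MLN\ge e^{n(D+2\gamma)}$, while $\log(1+|\mathcal G_n|)\le e^{n(D+\gamma)}$ for large $n$. Lemma 2.2(ii), applied conditionally on the $U_{mk}$, gives $E\Delta_2\to0$.

If $D=\infty$, the encoder instead draws its output afresh from $P_{X^n|U_n=U_{mk}}$, and the decoder uses only its first test. The same estimates hold with $\Delta_2=0$.

Lemma 2.2(iii) now selects codes whose error is at most the expected error plus $o(1)$ and for which $\Delta_1+\Delta_2\to0$. Thus $(R-2\gamma,K+4\gamma)$ is achievable. By Lemma 2.3, so is $(R,K)$.

**Converse for (a):** Let $R$ be achieved by codes with $\frac1n\log M_n\to R$, and take $U_n=(m,k)$. Security gives (3). The bound $i(U_n;Y^n)\le\log(M_nL_n)$ gives (4). By (1),

$$\Pr\{i(U_n;Z^n)\le\log M_n-\sqrt n\}\le\epsilon_n+e^{-\sqrt n},$$

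which gives (5) for every $D$.

**Converse for (b):** For $\mathbf G\subseteq\mathbf F$ with $D(\mathbf G)\le D$, part (a) gives

$$C(K|\mathbf G)=\Phi(D,K|\mathbf G)\ge\Phi(D,K|\mathbf F).$$

It remains to find a subfamily with equality. For $D=\infty$, take $\mathbf F$ itself. Otherwise let $N=\lceil e^{nD}\rceil$.

Consider all tuples $(M,L,\ell,j)$, where $M,L\le e^{n^2}$, the list $\ell$ has length $N$ and uses $M$ messages and $L$ keys, and $j\in\{0,\dots,n\}$. Put

$$t=\max\{\log M,\ \log(N/L)\}-\sqrt n.\tag{7}$$

Call an encoder $f$ with $M$ messages and $L$ keys *good* for the tuple if

$$\Pr\nolimits_f\{\phi_\ell(Z^n,k)\ne m,\ i_f(X^n;Z^n)\le t\}\le j/n.\tag{8}$$

The subscript indicates the law induced by $f$. Whenever good encoders exist, apply Lemma 2.4 to the convex hull of their input laws. Let $\mathcal G_n$ be the union of all the resulting guard sets. There are at most

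$$(n+1)e^{2n^2}\big(e^{2n^2}|\mathcal X|^n\big)^N$$

tuples. Hence $\log|\mathcal G_n|=O(n^2N)$ and $D(\mathbf G)\le D$. The construction does not involve $K$, $\epsilon$ or $\delta$.

Let $R$ be achievable against $\mathbf G$ by codes with $\frac1n\log M_n\to R$. For large $n$ we have $M_n,L_n\le e^{n^2}$. Some list makes the left side of (8) at most $\epsilon_n+e^{-\sqrt n/2}$. Indeed, if the maximum in (7) is $\log(N/L_n)$, this is Lemma 2.5. If it is $\log M_n$, then (1) gives $\Pr\{i(X^n;Z^n)\le t\}\le\epsilon_n+e^{-\sqrt n}$, so any list will do.

The given encoder is therefore good for a tuple with $j/n\le\epsilon_n+o(1)$. Each guard of that tuple detects it with probability at most $\delta_n$. By Lemma 2.4, some finite mixture $f^*$ of good encoders has detection probability at most $\delta_n+1/n$ against *all* of $\mathcal F_n$.

Let $\Theta$ be the mixing index, chosen independently of $(m,k)$. Almost surely,

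$$i_{f^*}(X^n;Z^n)=i_{f_\Theta}(X^n;Z^n)+i(\Theta;Z^n).$$

By Lemma 2.1, the last term is at most $-\sqrt n$ with probability at most $e^{-\sqrt n}$. Averaging (8) over $\Theta$ gives

$$\Pr\nolimits_{f^*}\{\phi_\ell(Z^n,k)\ne m,\ i_{f^*}(X^n;Z^n)\le t-\sqrt n\}\le j/n+e^{-\sqrt n}.\tag{9}$$

Now take $U_n=(m,k)$ under $f^*$, and apply (1) with $\psi=\phi_\ell$. Together with (9), this yields

$$\Pr\nolimits_{f^*}\{i(U_n;Z^n)\le\log M_n-\sqrt n,\ i(X^n;Z^n)\le t-\sqrt n\}\le\epsilon_n+o(1).$$

Since $\liminf t/n\ge\max\{R,D-K\}$, condition (5) holds. Condition (4) holds as in part (a), and (3) holds for $\mathbf F$ by the choice of $f^*$. Hence $R\le\Phi(D,K|\mathbf F)$. ∎

### D. Strong Converse and the Threshold

We next determine when the auxiliary layer is unnecessary. Let $\overline C(\mathbf G)=\sup_{\mathbf X\in\mathcal S_\delta(\mathbf G)}\overline I(\mathbf X;\mathbf Z)$.

*Theorem 2.2 (Range of the Harmsen–Pearlman Formula):* For arbitrary channels and every family $\mathbf G$:

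(a) We have $\Phi(D,K|\mathbf G)\le C_{\rm HP}(\mathbf G)$, with equality if $D$ is finite and $D\le C_{\rm HP}(\mathbf G)+K$. In particular, for families of finite complexity,

$$D(\mathbf G)\le C_{\rm HP}(\mathbf G)+K\quad\Longrightarrow\quad C(K|\mathbf G)=C_{\rm HP}(\mathbf G).\tag{10}$$

(b) If $D(\mathbf G)<C_{\rm HP}(\mathbf G)$, every rate below $C_{\rm HP}(\mathbf G)$ is achieved by deterministic codes without a key.

(c) If $D>\overline C(\mathbf G)+K$, then $\Phi(D,K|\mathbf G)=C(K|\mathbf G)$.

*Proof:* (a) Lemma 2.1 with $E=\{i(u;\mathbf z)>n(R-\gamma)\}$ gives

$$\Pr\{i(U_n;Z^n)>n(R-\gamma),\ i(X^n;Z^n)\le n(R-2\gamma)\}\le e^{-n\gamma}.$$

So (5) implies $J(R-2\gamma|\mathbf X)\le\epsilon$, which proves the upper bound.

If $C_{\rm HP}$ is finite, choose secure inputs with $J(C_{\rm HP}-1/j\,|\mathbf X^{(j)})\le\epsilon$ and splice them as in Lemma 2.3. The result is a secure input with $J(C_{\rm HP}-\gamma|\mathbf X)\le\epsilon$ for all $\gamma>0$. With $U_n$ constant, $R=C_{\rm HP}$ is then feasible, because $\max\{R,D-K\}=R$. If $C_{\rm HP}$ is infinite, every sufficiently large $R$ is feasible with $U_n$ constant.

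(b) Take $D(\mathbf G)<R-2\gamma<R<C_{\rm HP}$ and a secure input with $J(R|\mathbf X)\le\epsilon$. Run the achievability proof with $U_n$ constant, $R_2=R$ and $L=N=1$. Then $\Delta_1=0$, and $E\Delta_2\to0$ because $R-2\gamma>D(\mathbf G)$.

(c) It suffices to check (5) for small $\gamma$. For such $\gamma$ and any secure input, the second inequality inside (5) holds with probability tending to one. Hence $\Phi(D,K|\mathbf G)=\Phi(\infty,K|\mathbf G)$, and Theorem 2.1(a) applies. ∎

The strong converse condition of [1, Thm. 2.6], written for a family $\mathbf F$, is

$$\sup_{\mathbf X\in\mathcal S_\delta(\mathbf F)}\underline I(\mathbf X;\mathbf Z)=\sup_{\mathbf X\in\mathcal S_\delta(\mathbf F)}\overline I(\mathbf X;\mathbf Z).\tag{11}$$

*Corollary 2.1 (Sharp Threshold):* If $\mathcal X$ is finite and (11) holds, then

$$\min_{\mathbf G\subseteq\mathbf F,\ D(\mathbf G)\le D}C(K|\mathbf G)=\begin{cases}C_{\rm HP}(\mathbf F),&D\le C_{\rm HP}(\mathbf F)+K,\\ C(K|\mathbf F),&D>C_{\rm HP}(\mathbf F)+K.\end{cases}\tag{12}$$

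*Proof:* The quantity $C_{\rm HP}(\mathbf F)$ lies between the two sides of (11), so it equals $\overline C(\mathbf F)$. Apply Theorems 2.1(b) and 2.2. ∎

## III. Memoryless Stego-Channels

The guards of Section II have short descriptions but may be hard to evaluate. For memoryless channels, we now show that the same threshold governs circuit size.

### A. Capacity Against Circuits

Let the alphabets be finite, and let $W$ and $A$ be memoryless. Innocent signals reach the steganalyzer i.i.d. with a law $p_S$ that is the output of $W$ for some input law. The *false-alarm probability* of $g$ is $p_S^n\{g=1\}$.

Fix $\alpha_n\to0$ with $\frac1n\log\alpha_n\to0$. For $0<D\le\infty$, let $\mathbf B_D$ consist of the steganalyzers that have false-alarm probability at most $\alpha_n$ and are computed by Boolean circuits with at most $e^{nD}$ gates of fan-in two. There are $e^{O(s\log(s+n))}$ circuits with $s$ gates, so $D(\mathbf B_D)\le D$.

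Over finite-valued chains $U\to X\to Y\to Z$ with channels $W$ and $A$, define

$$C_S=\max\{I(X;Z):p_Y=p_S\},\tag{13}$$

$$\Gamma(K)=\max\{I(U;Z):p_Y=p_S,\ I(U;Y)-I(U;Z)\le K\}.\tag{14}$$

By the support lemma [20], $|\mathcal X|+1$ values of $U$ suffice. Compactness then shows that the maximum is attained and that the nondecreasing function $\Gamma$ is right-continuous. Also $\Gamma(K)\le C_S$.

*Theorem 3.1 (Capacity Against Circuits):* If $\epsilon+\delta<1$, then for all $D\in(0,\infty]$ and $K\ge0$,

$$C(K|\mathbf B_D)=\begin{cases}C_S,&D\le C_S+K,\\ \Gamma(K),&D>C_S+K.\end{cases}$$

The excluded case is degenerate. If $\epsilon+\delta\ge1$, the encoder can use an ordinary channel code with probability $1-\epsilon$ and send an innocent signal otherwise.

The converse follows from an exponential bound that holds for every code, however complicated its encoder and decoder.

*Theorem 3.2 (A Steganalyzer for Every Code):* Let $R>\Gamma(K)$ and $C_S+K<D<\infty$. There are $\theta>0$ and $n_0$ with the following property. For $n\ge n_0$ and every code with $M_n\ge e^{nR}$ and $L_n\le e^{nK}$, some circuit with at most $e^{nD}$ gates has

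$$p_S^n\{g=1\}\le e^{-n\theta},\qquad\Pr\{g(Y^n)=1\}\ge1-\epsilon_n-e^{-n\theta}.$$

If $R>C_S$, a circuit of polynomial size suffices, whatever the value of $L_n$.

*Proof of Theorem 3.1:*

**Achievability:** An i.i.d. input with $p_Y=p_S$ is detected with probability at most $\alpha_n$. If $D\le C_S+K$, take a maximizer of (13) and constant $U_n$. The law of large numbers shows that $C_S$ is feasible. For any $D$, i.i.d. copies of a maximizer of (14) show that $\Gamma(K)$ is feasible. Apply Theorem 2.1(a).

**Converse:** The circuits of Theorem 3.2 meet the false-alarm bound $\alpha_n$ for large $n$, and they force $\liminf(\epsilon_n+\delta_n)\ge1$. The polynomial-size circuit excludes rates above $C_S$. If $R>\Gamma(K)$ and $D>C_S+K$, right-continuity gives $R'<R$, $K'>K$ and a finite $D'\le D$ with $R'>\Gamma(K')$ and $D'>C_S+K'$. Apply Theorem 3.2 to these values. ∎

### B. The Predictive Steganalyzer

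The steganalyzer simulates the attack. For each message and key, it predicts every attacked letter from the earlier ones. For a reliable code, the predictions made with the true message and key are informative about $Z^n$. Above the rate $\Gamma(K)$, they are then more informative about $Y^n$ than chance allows under the cover.

*Proof of Theorem 3.2:* Choose $\gamma>0$ with

$$\Gamma(K+6\gamma)<R-4\gamma,\qquad C_S+K+5\gamma<D.$$

If $R>C_S$, require also $C_S+3\gamma<R$. Write $M=M_n$, $L=L_n$ and $r=\frac1n\log M\ge R$. Let $h$ be the entropy of the output of $A$ with input $p_S$. All exponentially small bounds below are uniform over codes.

*1) Regular Types:* Choose an integer $\beta\ge1$ with $1+2|\mathcal Z|/\beta\le e^\gamma$. Let $\mathcal V$ be the finite set of maps $v:\mathcal Z\to\{0,1/\beta,2/\beta,\dots\}$ with $\sum_zv(z)\le e^\gamma$. Call a law $\tau$ on $\mathcal V\times\mathcal X\times\mathcal Y\times\mathcal Z$ *regular* if, for all arguments,

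$$|\tau(v,x,y,z)-\tau(v,x)W(y|x)A(z|y)|\le\eta,\tag{15}$$

$$|\tau(y)-p_S(y)|\le\eta.\tag{16}$$

By compactness we can fix $\eta>0$ with the following property. For each regular $\tau$, some $\tau_0$ satisfies (15) and (16) with zero on the right, and its values of $H(Z)$, $H(Z|X)$, $H(Z|V)$ and $I(V;Y)$ are within $\gamma$ of those of $\tau$. Every regular $\tau$ then obeys

$$H_\tau(Z)\le h+\gamma,\qquad H_\tau(Z|X)\ge h-C_S-\gamma,\tag{17}$$

$$H_\tau(Z|V)\le h-r+3\gamma\quad\Longrightarrow\quad I_\tau(V;Y)>r+K+\gamma.\tag{18}$$

To see (18), note that its hypothesis gives $I_{\tau_0}(V;Z)\ge r-4\gamma>\Gamma(K+6\gamma)$. By (14), it follows that $I_{\tau_0}(V;Y)>I_{\tau_0}(V;Z)+K+6\gamma\ge r+K+2\gamma$.

Let $U=(m,k)$, and let $V_i\in\mathcal V$ be any function of $(U,Z^{i-1})$. Given $(U,X^n,Y^{i-1},Z^{i-1})$, the pair $(V_i,X_i)$ is fixed and $(Y_i,Z_i)$ has law $W(y|X_i)A(z|y)$. By Azuma's inequality, the joint type of $(V^n,X^n,Y^n,Z^n)$ satisfies (15) except with exponentially small probability.

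*2) A Counting Bound:* Let $\mathcal T$ be the set of $\mathbf z$ with empirical entropy at most $h+\gamma$. Then $|\mathcal T|\le(n+1)^{|\mathcal Z|}e^{n(h+\gamma)}$. Put

$$a=e^{-n(h-r+2\gamma)},\qquad b=e^{-n(h-C_S-\gamma)},$$

$$p'_u(\mathbf z)=\sum_{\mathbf x}f(\mathbf x|u)\,Q^n(\mathbf z|\mathbf x)\,\mathbf 1\{Q^n(\mathbf z|\mathbf x)\le b\}.$$

If the joint type $\tau$ is regular, (17) gives $Z^n\in\mathcal T$ and $Q^n(Z^n|X^n)\le e^{-nH_\tau(Z|X)}\le b$. Each pair $(\mathbf z,k)$ decodes to one message. Hence, for every $c>0$,

$$\Pr\{\phi(Z^n,k)=m,\ \tau\text{ regular},\ p'_U(Z^n)\le c\}\le c|\mathcal T|/M.\tag{19}$$

Suppose that $r>C_S+3\gamma$. Raise an alarm exactly when the type of $\mathbf y$ violates (16). This takes polynomially many gates, and its false-alarm probability is exponentially small. Take $V_i$ constant and $c=b$, noting that $p'_u\le b$ always. The right side of (19) is at most $(n+1)^{|\mathcal Z|}e^{-n\gamma}$. The probability of no alarm is therefore at most $\epsilon_n$ plus an exponentially small term.

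This case does not use the bound on $L$, so it also proves the last assertion of the theorem. From now on, assume $r\le C_S+3\gamma$.

*3) Small Models of the Code:* Let $N=\lceil e^{n\gamma}b/a\rceil$. Then

$$MLN\le2e^{n(C_S+K+4\gamma)}.\tag{20}$$

For each $u$, draw $\mathbf x_{u1},\dots,\mathbf x_{uN}$ independently from $f(\cdot|u)$, and set

$$q_u(\mathbf z)=\frac1N\sum_jQ^n(\mathbf z|\mathbf x_{uj}).$$

If $p'_u(\mathbf z)>2a$, the sum

$$\sum_jb^{-1}Q^n(\mathbf z|\mathbf x_{uj})\,\mathbf 1\{Q^n(\mathbf z|\mathbf x_{uj})\le b\}$$

has independent terms in $[0,1]$ and mean at least $2e^{n\gamma}$. By the Chernoff bound, it falls below half its mean with probability at most $\exp(-e^{n\gamma}/4)$. There are only $e^{O(n)}$ pairs $(u,\mathbf z)$. For large $n$ we can therefore fix the samples so that

$$p'_u(\mathbf z)>2a\quad\Longrightarrow\quad q_u(\mathbf z)\ge a\qquad\text{for all }u,\mathbf z.\tag{21}$$

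*4) The Test:* For each $u$ and each prefix $z^{i-1}$ of positive $q_u$-probability, choose $v_{ui}\in\mathcal V$, depending only on $u$ and the prefix, such that

$$v_{ui}(z)\ge q_u(z|z^{i-1})\qquad\text{for all }z.\tag{22}$$

For other prefixes put $v_{ui}=0$. Appendix B gives an efficient choice.

On input $\mathbf y$, the steganalyzer draws $\mathbf z$ from $A^n(\cdot|\mathbf y)$ and computes $\mathbf v_u=(v_{u1},\dots,v_{un})$ for every $u$. It raises an alarm if $\mathbf y$ violates (16), or if for some $u$ the empirical mutual information of $\mathbf v_u$ and $\mathbf y$ exceeds $r+K+\gamma$.

*5) False-Alarm Probability:* Under the cover, $Y_i$ has law $p_S$ and is independent of the past, which determines $v_{ui}$. Fix $u$ and a joint type $\sigma$ on $\mathcal V\times\mathcal Y$, defining $\sigma(\cdot|v)$ to be $p_S$ for unused $v$. The product

$$\prod_i\frac{\sigma(Y_i|v_{ui})}{p_S(Y_i)}$$

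has mean at most one. It is at least $e^{nI_\sigma(V;Y)}$ when $(\mathbf v_u,Y^n)$ has type $\sigma$. That type therefore occurs with probability at most $e^{-nI_\sigma(V;Y)}$.

Since $ML\le e^{n(r+K)}$, summing over $u$ and $\sigma$ bounds the probability of the second kind of alarm by $(n+1)^{|\mathcal V||\mathcal Y|}e^{-n\gamma}$. The first kind is exponentially unlikely by Hoeffding's inequality.

*6) Detection Probability:* Under the code, the simulated signal has the same joint law with $(U,X^n,Y^n)$ as the attacked signal, so we call it $Z^n$. The decoder applied to it errs with probability $\epsilon_n$.

Take $V_i=v_{Ui}$. Suppose that no alarm is raised and (15) holds, so the joint type $\tau$ is regular. If $p'_U(Z^n)>2a$, then (21), (22) and Jensen's inequality give

$$a\le q_U(Z^n)\le\prod_iV_i(Z_i)\le e^{n(\gamma-H_\tau(Z|V))}.$$

Thus $H_\tau(Z|V)\le h-r+3\gamma$, and (18) forces an alarm, a contradiction. Hence $p'_U(Z^n)\le2a$. By (19) with $c=2a$,

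$$\Pr\{\text{no alarm}\}\le\epsilon_n+\Pr\{(15)\text{ fails}\}+2(n+1)^{|\mathcal Z|}e^{-n\gamma}.$$

Appendix B converts this test into a deterministic circuit with $MLN\,n^{O(1)}$ gates and bounds of the same form. By (20), this is at most $e^{nD}$ gates for large $n$. ∎

## IV. Additive Noise Stego-Channels

### A. Binary Noise

Let the cover be uniform on $\{0,1\}$. Let $W$ and $A$ add independent binary noise with crossover probabilities $0\le p<\frac12$ and $0<q<\frac12$. Write $h_2$ for binary entropy and $s*q=s(1-q)+(1-s)q$.

*Theorem 4.1 (Binary Stego-Channel):* Let $s_K$ be the least $s\in[p,\frac12]$ with $h_2(s*q)-h_2(s)\le K$. If $\epsilon+\delta<1$ and $D>0$, then

$$C(K|\mathbf B_D)=\begin{cases}\log2-h_2(p*q),&D\le K+\log2-h_2(p*q),\\ \log2-h_2(s_K*q),&\text{otherwise.}\end{cases}$$

*Proof:* The first expression is $C_S$. In (14), write $H(Y|U)=h_2(s)$ with $s\in[p,\frac12]$. Mrs. Gerber's lemma [22] gives $H(Z|U)\ge h_2(s*q)$. The constraint $H(Z|U)-H(Y|U)\le K$ then forces $s\ge s_K$, so $I(U;Z)\le\log2-h_2(s_K*q)$. Equality holds for a uniform bit $U$ and a binary symmetric channel from $U$ to $X$. Apply Theorem 3.1. ∎

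Since $s_0=\frac12$, the capacity at $K=0$ drops from $C_S$ to zero as soon as $D>C_S$. In particular, the threshold in (10) cannot be raised in general.

### B. An Attack That Uses Both Layers

Take $p=\epsilon=\delta=K=0$ and $\mathbf F=\mathbf B_\infty$. With probability $\frac12$, the attack erases all but the first $\lfloor\rho n\rfloor$ letters. Otherwise it adds binary noise with parameter $q$. Assume

$$0<\rho\log2<c:=\log2-h_2(q).$$

The erasure branch limits the rate to $\rho\log2$. Take $X^n$ uniform, and let $U_n$ be its first $\lfloor\rho n\rfloor$ letters. On the erasure branch, $\frac1ni(U_n;Z^n)\to\rho\log2$. On the noise branch, $\frac1ni(X^n;Z^n)\to c$ in probability. Hence $\Phi(D,0|\mathbf F)=\rho\log2$ for all $D\le c$.

A code with vanishing error must also have vanishing error on the noise branch. Theorem 4.1 therefore gives capacity zero against $\mathbf B_D$ for $D>c$. The drop occurs at $c$, strictly above $C_{\rm HP}(\mathbf F)=\rho\log2$. So Corollary 2.1 fails without (11), while Theorem 2.1 still applies.

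## V. Previous Work Revisited

### A. One Known Steganalyzer

A one-member family has complexity zero, so Theorem 2.2 recovers [1, Thm. 2.1] with deterministic keyless codes. When $C_{\rm HP}=0$, a single codeword chosen by averaging suffices. The achievability proof in [1] bounds the detection probability of the random input rather than that of the selected code. The estimate of $\Delta_2$ in (6) supplies this step.

### B. Unrestricted Steganalyzers

At $D=\infty$, our coding scheme is the familiar resolvability scheme [8], [9]. The constraint in (14) also appears in common randomness generation [23], and related limits on perfect stealth are studied by Yu and Tan [24]. We do not claim that form of trade-off as new. Theorem 3.1 shows that it is already imposed by circuits of size $e^{nD}$ for any $D>C_S+K$, and that circuits with $D\le C_S+K$ cannot lower the capacity below $C_S$.

### C. Pseudorandom Codes

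The codes of Christ and Gunn [13] are efficient and protect many transmissions, under hardness assumptions. Garg, Gunn and Wang [25] rule out statistically secure versions relative to a random oracle, in part by recording a decoder's frequent queries. This is similar in spirit to Lemma 2.5. Our results concern one transmission, as in [1], and our codes need not be efficient. In this setting the security exponent is exact and unconditional.

## VI. Conclusions

The assumption that the encoder knows the steganalyzer can be removed from the general capacity formula. The Harmsen–Pearlman expression remains exact until the complexity of the family exceeds that expression plus the key rate. For finite input alphabets, a formula with two information spectra describes the worst family at every complexity. For discrete memoryless channels with an i.i.d. cover, the threshold is attained by an explicit steganalyzer and is exact for circuit size. We have not extended Theorem 2.1(b) to continuous inputs, or Theorem 3.1 to channels with memory.

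## Appendix A: Decoder Compression

*Proof of Lemma 2.5:* Draw the entries of $\ell$ independently from the law of $(m,k,X^n)$. Then $p(m,k,\mathbf z)=E\hat p(m,k,\mathbf z)$ is the joint density of message, key and received signal. Denote its marginals by $p(k,\mathbf z)$ and $p(\mathbf z)$. Split $Q^n=Q'+Q''$, where

$$Q'(\mathbf z|\mathbf x)=Q^n(\mathbf z|\mathbf x)\,\mathbf 1\{Q^n(\mathbf z|\mathbf x)\le e^tp(\mathbf z)\}.$$

Split $p=p'+p''$ and $\hat p=\hat p'+\hat p''$ in the same way. This splitting is used only in the analysis, not by $\phi_\ell$.

Fix $(k,\mathbf z)$ and suppress these arguments. Put

$$m_0=\phi(\mathbf z,k),\qquad m_1=\phi_\ell(\mathbf z,k),\qquad\xi=\max_m|\hat p'(m)-p'(m)|.$$

Because $m_1$ maximizes $\hat p$,

$$p'(m_1)+\sum_m\hat p''(m)\ge\hat p(m_1)-\xi\ge\hat p(m_0)-\xi.$$

The message $m_0$ does not depend on the list. Taking expectations therefore gives

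$$Ep'(m_1)+\sum_mp''(m)\ge p(m_0)-E\xi.\tag{23}$$

Since $Q'\le e^tp(\mathbf z)$,

$$(E\xi)^2\le\sum_m\operatorname{Var}\hat p'(m)\le\frac{e^tp(\mathbf z)}N\sum_mp'(m)\le\frac{e^tp(\mathbf z)\,p(k,\mathbf z)}N.$$

By Cauchy–Schwarz, $\sum_k\sqrt{p(k,\mathbf z)}\le\sqrt{L_np(\mathbf z)}$. Summing (23) over $k$ and integrating over $\mathbf z$ yields

$$E_\ell\Pr\{\phi_\ell(Z^n,k)=m,\ i(X^n;Z^n)\le t\}+\Pr\{i(X^n;Z^n)>t\}\ge1-\epsilon_n-\sqrt{L_ne^t/N}.$$

Some list does at least as well as the average. Taking complements proves the lemma. ∎

## Appendix B: Circuit Implementation

Let $Q=A\circ W$ be the single-letter channel. The prefix probabilities of $q_u$ are

$$q_u(z^i)=\frac1N\sum_j\prod_{l\le i}Q(z_l|x_{ujl}).$$

Replace each positive entry of $Q$ by a dyadic rational with $O(\log n)$ bits and relative error at most $n^{-2}$. Keep zero entries exact. Since $\log N=O(n)$, exact arithmetic on integers of polynomial length computes all prefix probabilities with relative error $O(1/n)$. It also identifies exactly those that vanish.

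For large $n$, each conditional probability is thus obtained within $1/(2\beta)$. Add $1/(2\beta)$ and round up to a multiple of $1/\beta$. The result satisfies

$$q_u(z|z^{i-1})\le v_{ui}(z)\le q_u(z|z^{i-1})+2/\beta.$$

It therefore lies in $\mathcal V$ and obeys (22). With the samples wired in, this costs $N\,n^{O(1)}$ gates for each $u$. Each alarm condition depends on a fixed number of counts, hence on $O(\log n)$ bits, and can be decided by a table of polynomial size. The total is $MLN\,n^{O(1)}$ gates.

Finally, simulate the attack as $z_i=\omega_i(y_i)$, where the $\omega_i:\mathcal Y\to\mathcal Z$ are independent random maps with $\omega_i(y)\sim A(\cdot|y)$. Each choice of these maps gives a deterministic circuit. Let $S$ be its probability of missing the code, and $T$ its false-alarm probability. Section III-B shows that $ES\le\epsilon_n+\rho$ and $ET\le\rho$ for an exponentially small $\rho$. By Lemma 2.2(iii), some choice has $T\le\sqrt\rho$ and $S\le\epsilon_n+2\sqrt\rho$. This completes the proof of Theorem 3.2. ∎

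## References

[1] J. J. Harmsen and W. A. Pearlman, "Capacity of steganographic channels," arXiv:0810.4171, 2008.

[2] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

[3] C. Cachin, "An information-theoretic model for steganography," *Inform. and Comput.*, 2004.

[4] Y. Wang and P. Moulin, "Perfectly secure steganography: Capacity, error exponents, and code constructions," arXiv:cs/0702161.

[5] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[6] M. Hayashi, "General non-asymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to wire-tap channel," arXiv:cs/0503088.

[7] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[8] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," arXiv:1311.1411.

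[9] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," arXiv:1503.08778.

[10] J. Jeon, M. Lee, and S. H. Lim, "On the information-theoretic limits of latent-space watermarking through pretrained generators," arXiv:2609.24377.

[11] Y. Liu and C. T. Li, "One-shot information hiding and compound wiretap channels," arXiv:2609.22439.

[12] N. J. Hopper, J. Langford, and L. von Ahn, "Provably secure steganography," *CRYPTO*, 2002.

[13] M. Christ and S. Gunn, "Pseudorandom error-correcting codes," arXiv:2402.09370.

[14] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 1978.

[15] O. Goldreich and H. Krawczyk, "Sparse pseudorandom distributions," *Random Structures Algorithms*, 1992.

[16] V. Guruswami and A. Smith, "Optimal-rate code constructions for computationally simple channels," arXiv:1004.4017.

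[17] C. Nair and A. El Gamal, "The capacity region of a class of three-receiver broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2009.

[18] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," *FOCS*, 1995.

[19] S. Vadhan and C. J. Zheng, "Characterizing pseudoentropy and simplifying pseudorandom generator constructions," *STOC*, 2012.

[20] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[23] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, 1998.

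[24] L. Yu and V. Y. F. Tan, "Asymptotic coupling and its applications in information theory," arXiv:1712.06804.

[25] S. Garg, S. Gunn, and M. Wang, "Black-box crypto is useless for pseudorandom codes," arXiv:2506.01854.
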